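# Deception with Side Information in Compressed Biometric Databases: The Optimal Exponent for Two or More Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how much storage a biometric authentication system needs in order to resist an adversary with correlated side information. The sources are memoryless with finite alphabets, and the probability of false rejection must vanish. The adversary knows the code, has side information on every user and may present any sequence, but does not see the stored data. When the enrollments of two or more users are compressed jointly, we find the optimal deception exponent in single-letter form, for every source and every rate. For a single user, the same formula is correct within a factor of two, and it is exact when the side information is a symbolwise function of the enrollment. However, we exhibit a binary source and a rate for which no single-user system attains it. Thus, independent enrollments can be strictly more secure when they are stored together. We also obtain the trade-offs of the deception exponent with privacy leakage and with identification capacity.

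**Keywords:** Biometric authentication, Side information, Compressed enrollment, Deception exponent, Distributed hypothesis testing

## I. Introduction

A biometric authentication system keeps a record of each user's feature, called the enrollment, and later compares a fresh measurement with this record. The record is often compressed, both to save storage and to limit what it reveals about the user. Compression has a price, because the system must accept every measurement that is plausible for some enrollment consistent with the record.

Deception occurs when an adversary forges a measurement that is accepted. Ahlswede, Yang and Zhang [1] found the trade-off between the compression rate and the exponent of false acceptance when the presented sequence is independent of the enrollment. In the correlated case their bounds do not match. Willems and Ignatenko [2] treated key-based authentication against an adversary without side information. Kang, Cao and Liu [3] allowed the forgery to be an arbitrary function of correlated side information and found the optimal exponent for an uncompressed enrollment. The number of guesses needed in that setting is studied in [4]. Side information also appears in the key-based model of [5], where the rate constraint applies to public helper data and not to the stored secret.

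Another line of work asks how many users a database can distinguish. The answer is given in [6] for uncompressed enrollments and in [7] for compressed ones, in both cases without an adversary.

Authentication is also a hypothesis test [8]. Against one fixed memoryless forgery, authentication from a compressed enrollment is the distributed hypothesis testing problem of Ahlswede and Csiszár [9]. Achievable exponents for it were given by Han [10] and by Shimokawa, Han and Amari [11], and single-letter solutions are known in special cases [9], [12], [13]. These results do not cover an adversary who studies the codebook and forges the whole block at once.

In this paper, we let the adversary of [3] attack a compressed database. We find the optimal exponent for every finite-alphabet source as soon as the database holds two users. The formula has the form of the exponent in [11]. Its converse combines a recent coupling bound [13, Theorem 5] with the attack that ignores the side information. Our main contributions concern attacks that exploit the code. We construct deterministic public codes for two or more users against which such attacks gain nothing over the formula. We then prove that, for some sources, no such code exists for one user. As in [2], [6], [7], the legitimate measurement comes from a noisy channel, so we do not settle the worst-case distortion formulation of [1].

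Section II states the problem and the results. Sections III and IV prove the achievability and the converse. Section V proves the loss for a single user, Section VI treats privacy leakage and identification, and Section VII concludes.

## II. Problem Formulation and Main Results

### A. Problem Formulation

Let $P_{XYZ}$ be a distribution on a finite set $\mathcal X\times\mathcal Y\times\mathcal Z$. There are $N$ users. User $j$ has an enrollment $X_j^n$ and a legitimate measurement $Y_j^n$, and the adversary has side information $Z_j^n$. Each triple is i.i.d. according to $P_{XYZ}$, and different users are independent. Logarithms are natural.

A system consists of an encoder $g$, possibly randomized, and acceptance sets $A_j(m)\subset\mathcal Y^n$. The database stores $M=g(X_1^n,\dots,X_N^n)$, which takes at most $\|g\|$ values. A sequence presented in the name of user $j$ is accepted if it lies in $A_j(M)$. The probabilities of false rejection and of deception are
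$$P_{FR}\triangleq\max_j\mathsf{Pr}\big(Y_j^n\notin A_j(M)\big),\qquad P_D\triangleq\max_j\max_f\mathsf{Pr}\big(f(Z_1^n,\dots,Z_N^n)\in A_j(M)\big).$$
The deception function $f$ is arbitrary and is chosen after the system. Randomizing $f$ cannot increase its success probability.

**Definition 1.** An exponent $E$ is achievable at rate $R\ge0$ with $N$ users if, for every $\delta>0$ and all large $n$, some system satisfies
$$\frac1{nN}\log\|g\|\le R+\delta,\qquad P_{FR}\le\delta,\qquad -\frac1n\log P_D\ge E-\delta. \tag{1}$$
The largest achievable exponent is denoted by $E_N(R)$.

### B. Distributed Hypothesis Testing

An auxiliary variable is a finite-valued $U$ with joint distribution $P_{U|X}P_{XYZ}$. For a channel $K$ from $\mathcal X$ to $\mathcal Y$, Han's exponent [10] for testing $P_{XY}$ against $P_XK$ is
$$\Lambda_K(U)\triangleq\min\{D(Q_{UXY}\|P_{UX}K):\ Q_{UX}=P_{UX},\ Q_{UY}=P_{UY}\}.$$
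The minimization splits over the values of $U$, so
$$\Lambda_K(U)=\sum_uP_U(u)\,\ell_K(P_{X|U=u}). \tag{2}$$
Here $\ell_K(p)$ is the minimum of $D(Q_{XY}\|pK)$ subject to $Q_X=p$ and $Q_Y=\sum_xp(x)P_{Y|X}(\cdot|x)$.

An adversary who passes $Z^n$ through a memoryless channel $W$ from $\mathcal Z$ to $\mathcal Y$ realizes $K_W(y|x)=\sum_zP_{Z|X}(z|x)W(y|z)$. We define
$$G(U)\triangleq\min_W\Lambda_{K_W}(U)=\min_Q\big\{D(Q_{UXZ}\|P_{UXZ})+I_Q(U,X;Y|Z)\big\}, \tag{3}$$
where $Q=Q_{UXYZ}$ satisfies $Q_{UX}=P_{UX}$ and $Q_{UY}=P_{UY}$. The two forms agree because both equal $\min_{W,Q}D(Q\|P_{UXZ}W)$. The second is the exponent of [3], with the distortion constraint replaced by constraints on two joint types.

Taking $W(y|z)=P_Y(y)$ and $Q_{UXY}=P_{UX}P_{Y|U}$ in the first form, and $Q=P_{UXZ}P_{Y|UZ}$ in the second, gives
$$G(U)\le I(U;Y),\qquad G(U)\le I(U;Y|Z)\le I(U;X|Z). \tag{4}$$

### C. Main Results

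Define
$$E^*(R)\triangleq\sup_U\ \min\{G(U),\ R-I(U;X|Y)\}. \tag{5}$$

**Theorem 1.** For every $P_{XYZ}$, every $R\ge0$ and every $N\ge2$,
$$E_N(R)=E^*(R).$$
Deterministic encoders suffice, and the supremum in (5) may be restricted to $|\mathcal U|\le|\mathcal X|+|\mathcal Y||\mathcal Z|+1$.

**Theorem 2.** For a single user, the following hold.

(a) For every source and rate, $\frac12E^*(R)\le E_1(R)\le E^*(R)$.

(b) If $Z$ is a function of $X$, then $E_1(R)=E^*(R)$ for all $R$.

(c) Let $X$ be a uniform bit, let $Y$ be $X$ flipped with probability $q$, and let $Z$ be $X$ erased with probability $1/2$. For every sufficiently small $q>0$, there is a rate $R$ with $E_1(R)<E^*(R)$.

**Corollary 1.** Let $N=1$, and replace the first condition in (1) by the privacy constraint $I(M;X^n)\le n(R+\delta)$. With randomized encoders, the optimal exponent is $E^*(R)$ for every source.

Call a nonnegative triple $(R_I,R,E)$ achievable for identification if, for every $\delta>0$ and all large $n$, (1) can be met with some $N\ge e^{n(R_I-\delta)}$ and with $A_1(m),\dots,A_N(m)$ disjoint for each $m$. A user then need not claim an identity.

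**Corollary 2.** The triples achievable for identification form the closure of the set of nonnegative triples that satisfy, for some $U$,
$$R_I\le I(U;Y),\qquad E\le G(U),\qquad R\ge I(U;X|Y)+\max\{R_I,E\}. \tag{6}$$

## III. The Achievability

In this section, we prove the lower bounds in Theorem 1 and Theorem 2(a), (b). Each value of $M$ will select an independent list of codewords for every user. The gain from knowing the code is then controlled by a product with one factor per user, and each factor supplies half of the required exponent.

Fix $U$ and $R$, and put $E=\min\{G(U),R-I(U;X|Y)\}$. By (4), lowering a larger $R$ to $I(U;X)$ does not change $E$. The exponent zero is trivially achievable. Hence we assume $0<R\le I(U;X)$. In this section, $u,x,y,z$ denote sequences of length $n$, and we consider only $z$ with $P(z)\triangleq P_Z^n(z)>0$.

Fix a small $\delta>0$. Let $\mathcal T_X$ be the set of pairs $(u,x)$ whose joint type is, entry by entry, within a factor $1\pm\delta$ of $P_{UX}$. Define $\mathcal T_Y$ likewise from $P_{UY}$ with $2\delta$. Below, $\epsilon>0$ tends to zero with $\delta$, and $n$ is large. We use three standard facts [14, Chapter 2].

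- (T1) If $(u,x)\in\mathcal T_X$, then $\frac1n\log\big(P^n_{U|X}(u|x)/P_U^n(u)\big)$ is within $\epsilon$ of $I(U;X)$.
- (T2) For every $y$, we have $P_U^n\{u:(u,y)\in\mathcal T_Y\}\le\theta\triangleq e^{-n(I(U;Y)-\epsilon)}$.
- (T3) Uniformly over $(u,x)\in\mathcal T_X$, we have $P^n_{Y|X}(\{y:(u,y)\in\mathcal T_Y\}\,|\,x)\to1$.

Define
$$w(u,z)\triangleq\sum_{x:(u,x)\in\mathcal T_X}P^n_{XZ}(x,z),\qquad \mu(u,z)\triangleq\sum_{x:(u,x)\in\mathcal T_X}P^n_{UXZ}(u,x,z),$$
$$\pi\triangleq\sum_z\max_y\sum_{u:(u,y)\in\mathcal T_Y}\mu(u,z).$$
Thus $\pi$ is the deception probability of a system that stores an uncompressed i.i.d. sequence $U^n$ and checks typicality.

**Lemma 1.** We have
$$\pi\le e^{-n(G(U)-\epsilon)},\qquad \sum_{u,z}\frac{\mu(u,z)\,w(u,z)}{P(z)}\le2\pi. \tag{7}$$

*Proof.* Let $f(z)$ attain the maximum in the definition of $\pi$. At most $e^{n(H_Q(Z)+H_Q(U,X|Y,Z))}$ triples $(u,x,z)$ give $(u,x,f(z),z)$ the joint type $Q$. Each has probability $e^{-n(H_Q(U,X,Z)+D(Q_{UXZ}\|P_{UXZ}))}$ [15, Chapter 2]. Their total probability is therefore at most
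$$e^{-n(D(Q_{UXZ}\|P_{UXZ})+I_Q(U,X;Y|Z))}.$$
There are polynomially many types. The first bound follows from (3), by compactness and lower semicontinuity as $\delta\to0$.

For the second bound, let the adversary draw $x'$ from $P^n_{X|Z}(\cdot|z)$ and then $y$ from $P^n_{Y|X}(\cdot|x')$. Given $(u,z)$, the event $(u,x')\in\mathcal T_X$ has probability $w(u,z)/P(z)$. On this event, $(u,y)\in\mathcal T_Y$ with probability at least $1/2$ by (T3). This attack succeeds with probability at most $\pi$, which gives the bound. ∎

The next lemma is a variant of a maximal inequality in [16].

**Lemma 2.** Let $\mathcal B$ be finite, and let $0\le\xi_m(y)\le\zeta_m$ for $y\in\mathcal B$, where the finitely many bounded random tuples $(\zeta_m,\xi_m(\cdot))$ are independent. For every $k\ge1$,
$$\mathsf E\max_y\sum_m\xi_m(y)\le2\max_y\sum_m\mathsf E\,\xi_m(y)+(1+\log|\mathcal B|)\Big(\sum_m\mathsf E\,\zeta_m^k\Big)^{1/k}. \tag{8}$$

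*Proof.* Let $t=(\sum_m\mathsf E\zeta_m^k)^{1/k}$, which we may assume positive. The terms with $\zeta_m>t$ contribute at most $t^{1-k}\sum_m\mathsf E\zeta_m^k=t$. The variables $\xi'_m(y)=\xi_m(y)\mathbf 1\{\zeta_m\le t\}/t$ lie in $[0,1]$, so $\mathsf Ee^{\xi'_m(y)}\le e^{2\mathsf E\xi'_m(y)}$. By Jensen's inequality and independence,
$$\mathsf E\max_y\sum_m\xi'_m(y)\le\log\sum_y\mathsf E\,e^{\sum_m\xi'_m(y)}\le\log|\mathcal B|+2\max_y\sum_m\mathsf E\,\xi'_m(y).$$
Multiplying by $t$ and adding the two contributions gives (8). ∎

**The code.** Put
$$J=\lceil e^{nR}\rceil,\qquad L=\lceil e^{n(I(U;X)-R+2\epsilon)}\rceil,\qquad C=4e^{3n\epsilon}.$$
Draw codewords $u_{mjl}$ independently from $P_U^n$ for $1\le m\le J^N$, $1\le j\le N$ and $1\le l\le L$. Given $x_1,\dots,x_N$, the encoder stores the smallest $m$ such that, for every $j$, some $l$ has $(u_{mjl},x_j)\in\mathcal T_X$. If there is none, it stores $0$. Let $A_j(0)=\emptyset$ and
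$$A_j(m)=\{y:(u_{mjl},y)\in\mathcal T_Y\text{ for some }l\}.$$
The rate tends to $R$. By (T1),
$$JL\,P_U^n(u)\le C\,P^n_{U|X}(u|x)\qquad\text{for }(u,x)\in\mathcal T_X. \tag{9}$$

**False rejection.** With probability tending to one, every $x_j$ satisfies $P^n_{U|X}(\{u:(u,x_j)\in\mathcal T_X\}|x_j)\ge1/2$. By (T1), a random codeword is then typical with $x_j$ with probability at least $a=\frac12e^{-n(I(U;X)+\epsilon)}$. A list contains such a codeword with probability at least $\frac12\min\{1,La\}$. Hence the encoder fails with probability at most
$$\exp\big(-(\tfrac12\min\{J,JLa\})^N\big)\to0.$$
Together with (T3), this shows that the average of $P_{FR}$ over codebooks tends to zero.

**Deception.** By symmetry, consider an attack on user 1. Let $S_{mj}(z)=\sum_lw(u_{mjl},z)$, and write $S=S_{11}$. For fixed $z_1,\dots,z_N$ and $m\ge1$, the encoding rule gives
$$\mathsf{Pr}(M=m,Z_1^n=z_1,\dots,Z_N^n=z_N)\le\zeta_m\triangleq\prod_{j=1}^NS_{mj}(z_j).$$
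With $\xi_m(y)=\zeta_m\mathbf 1\{y\in A_1(m)\}$, the best attack succeeds with probability at most
$$\sum_{z_1,\dots,z_N}\max_y\sum_m\xi_m(y).$$
We average over codebooks, apply Lemma 2 with $\mathcal B=\mathcal Y^n$ and $k=2$, and sum each term of (8) over $z_1,\dots,z_N$.

From (9),
$$JL\,P_U^n(u)\,w(u,z)\le C\mu(u,z),\qquad J\,\mathsf ES(z)\le CP(z). \tag{10}$$
For the first term, bound $\mathbf 1\{y\in A_1(m)\}$ by $\sum_{l'}\mathbf 1\{(u_{m1l'},y)\in\mathcal T_Y\}$, and separate the cases $l'=l$ and $l'\ne l$. By (10) and (T2),
$$\sum_m\mathsf E\,\xi_m(y)\le C^N\Big(\sum_{u:(u,y)\in\mathcal T_Y}\mu(u,z_1)+L\theta P(z_1)\Big)\prod_{j\ge2}P(z_j).$$
The first term therefore contributes at most $2C^N(\pi+L\theta)$.

The second term factors over the users. By the Cauchy–Schwarz inequality,
$$\sum_{z_1,\dots,z_N}\Big(\sum_m\mathsf E\zeta_m^2\Big)^{1/2}=\Big(\sum_z\sqrt{J\,\mathsf ES(z)^2}\Big)^N\le\Big(\sum_z\frac{J\,\mathsf ES(z)^2}{P(z)}\Big)^{N/2}. \tag{11}$$
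Since $S(z)$ is a sum of $L$ i.i.d. terms, (10) gives
$$J\,\mathsf ES(z)^2\le C\sum_u\mu(u,z)w(u,z)+\frac{C^2P(z)^2}{J}.$$
By (7), the right side of (11) is at most $C^N(2\pi+1/J)^{N/2}$. Summing over the $N$ possible targets, we obtain
$$\mathsf EP_D\le NC^N\Big[2(\pi+L\theta)+(1+n\log|\mathcal Y|)\,(2\pi+1/J)^{N/2}\Big]. \tag{12}$$

Each of $\pi$, $L\theta$ and $1/J$ is at most $2e^{-n(E-3\epsilon)}$, and $2\pi+1/J\le3$. So the exponent of (12) is at least $E-O(\epsilon)$ for $N\ge2$, and at least $E/2-O(\epsilon)$ for $N=1$ and $E>0$. By Markov's inequality, some codebook has both $P_{FR}$ and $P_D$ at most three times their averages. Letting $\delta\to0$ proves the lower bounds in Theorem 1 and Theorem 2(a).

**Side information that is a function of the enrollment.** Let $N=1$ and let $Z$ be a function of $X$. If $(u,x)\in\mathcal T_X$ and $z$ is the image of $x$, then $(u,x,z)$ is typical, so
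$$P^n_{X|Z}(x|z)\le e^{-n(I(U;X|Z)-\epsilon)}P^n_{X|UZ}(x|u,z).$$
Summing over $x$ and using (4) gives $w(u,z)\le v(z)\triangleq CP(z)e^{-nE}$ for all $u$. Also, $\mathsf ES(z)\le v(z)$ by (10). As in the proof of Lemma 2, $\mathsf Ee^{S(z)/v(z)}\le e^2$, and hence $\mathsf ES(z)^k\le e^2k!\,v(z)^k$ for every integer $k\ge1$.

We now apply Lemma 2 with this $k$. The first term is unchanged, and the second sums to at most
$$(1+n\log|\mathcal Y|)\,(e^2k!\,J)^{1/k}\,Ce^{-nE}.$$
The exponent is at least $E-R/k-O(\epsilon)$. Since $k$ is arbitrary, the lower bound in Theorem 2(b) follows.

## IV. The Converse

In this section, we prove $E_N(R)\le E^*(R)$ for every $N\ge1$, together with the cardinality bound. We use the following consequence of data processing. If an event has probability at least $1-\alpha$ under $P'$ and at most $\beta\le1$ under $P''$, then
$$(1-\alpha)\log(1/\beta)\le D(P'\|P'')+\log2. \tag{13}$$

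**Step 1 Coupling.** The next lemma is the bound behind [13, Theorem 5], where Wu and Watanabe credit the result to a concurrent work. We include a proof because Section V needs the explicit auxiliary variable. Subscripts here denote coordinates.

**Lemma 3.** Let $(X^n,Y^n)$ be i.i.d. according to $P_{XY}$, and let $M-X^n-Y^n$ be a Markov chain. Put $U_i=(M,Y^{i-1},X_{i+1}^n)$. Let $T$ be independent and uniform on $\{1,\dots,n\}$, and put $U=(T,U_T)$, $X=X_T$, $Y=Y_T$. Then $U-X-Y$ is a Markov chain, and
$$I(M;X^n)-I(M;Y^n)=nI(U;X|Y),\qquad I(M;Y^n)\le nI(U;Y). \tag{14}$$
If $\hat Y^n$ is the output of a memoryless channel $K$ with input $X^n$, then
$$D(P_{MY^n}\|P_{M\hat Y^n})\le n\Lambda_K(U). \tag{15}$$

*Proof.* The Markov property holds because the source is memoryless. Replacing one coordinate at a time gives
$$H(Y^n|M)-H(X^n|M)=\sum_i\big[H(Y_i|U_i)-H(X_i|U_i)\big],$$
which is equivalent to the identity in (14). The inequality in (14) follows from $I(M;Y^n)=\sum_iI(M,Y^{i-1};Y_i)$.

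Let $Q$ attain $\Lambda_K(U)$. Starting from $(M,X^n)$, draw $\tilde Y_1,\dots,\tilde Y_n$ successively according to
$$\tilde Y_i\sim Q_{Y|UX}\big(\cdot\,\big|\,(i,M,\tilde Y^{i-1},X_{i+1}^n),X_i\big).$$
Since $Q_{UX}=P_{UX}$ and $Q_{UY}=P_{UY}$, induction on $i$ shows that $(M,\tilde Y^i,X_{i+1}^n)$ has the distribution of $(M,Y^i,X_{i+1}^n)$. The chain rule then gives
$$D(P_{MX^n\tilde Y^n}\|P_{MX^n}K^n)=n\Lambda_K(U).$$
Discarding $X^n$ proves (15). ∎

**Step 2 Two attacks.** Consider a system satisfying (1). Let $\Theta$ be an independent uniformly chosen user. Put $\bar M=(M,\Theta)$, and let $X^n,Y^n,Z^n$ be the sequences of user $\Theta$. Since the users are independent,
$$I(\bar M;X^n)=\frac1N\sum_jI(M;X_j^n)\le\frac{H(M)}N\le n(R+\delta). \tag{16}$$
Let $U$ be given by Lemma 3 for $\bar M$.

The first attack passes $Z^n$ through the channel $W$ that attains $G(U)$. By (13) and (15),
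$$(1-P_{FR})\log(1/P_D)\le nG(U)+\log2. \tag{17}$$
The second attack presents an independent sample from $P_Y^n$. By (13), (14) and (16),
$$(1-P_{FR})\log(1/P_D)\le I(\bar M;Y^n)+\log2\le n\big(R+\delta-I(U;X|Y)\big)+\log2. \tag{18}$$
The same $U$ appears in both bounds. Hence $(1-\delta)(E-\delta)\le E^*(R)+\delta+(\log 2)/n$, and so $E\le E^*(R)$.

**Step 3 Cardinality.** Fix $U$ and $\eta>0$. For each $u$, the function $W\mapsto\ell_{K_W}(P_{X|U=u})$ is convex and lower semicontinuous on the compact convex set of channels. It is therefore the supremum of its affine minorants. By (2) and the minimax theorem, there are affine minorants $a_u$ with
$$\sum_uP_U(u)a_u(W)\ge G(U)-\eta\qquad\text{for all }W.$$
An affine function of $W$ is specified by $|\mathcal Y||\mathcal Z|$ coefficients. By Carathéodory's theorem, we can reweight the values of $U$, keeping each $P_{X|U=u}$, so that at most $|\mathcal X|+|\mathcal Y||\mathcal Z|+1$ weights are positive and $P_X$, $H(Y|U)-H(X|U)$ and $\sum_uP_U(u)a_u$ are unchanged. This preserves $I(U;X|Y)$ and lowers $G(U)$ by at most $\eta$.

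The proofs of Theorem 1 and Theorem 2(a), (b) are complete.

## V. The Loss with a Single User

In this section, we prove Theorem 2(c) by contradiction. We show that a single-user system attaining the formula must behave like a deterministic vector quantizer. The adversary can then guess the stored index with a larger probability than the formula allows.

Let $X,Y\in\{\pm1\}$ and $\rho=1-2q$, with $q<1/4$. Let $h$ be the binary entropy function, and let $K$ be the binary symmetric channel with crossover probability $1/4$. The adversary realizes $K$ by filling the erasures with fair coin tosses. Let $p_b$ be the distribution on $\{\pm1\}$ with mean $b$, and define the even functions
$$d(b)\triangleq\log2-h\Big(\frac{1+b}2\Big),\qquad\kappa_q(b)\triangleq d(b)-d(\rho b),\qquad\gamma_q(b)\triangleq\ell_K(p_b).$$
The series $d(b)=\sum_{k\ge1}b^{2k}/(2k(2k-1))$ shows that
$$\frac{b^2}2\le d(b)\le\frac{b^2}{2(1-b^2)}, \tag{19}$$
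and that $\kappa_q$ is strictly increasing on $[0,1]$ for $q>0$. Since $K$ has full support, $\gamma_q(b)$ is jointly continuous in $(q,b)$, including at $q=0$.

Let $U_b$ be uniform on $\{\pm1\}$ with $\mathsf E[X|U_b]=bU_b$. Then
$$I(U_b;X|Y)=\kappa_q(b),\qquad G(U_b)=\gamma_q(b). \tag{20}$$
To see the second equality, note that by convexity we may take $W$ symmetric under a change of sign. Then $K_W$ is binary symmetric with crossover probability at least $1/4$. As a function of the crossover probability, Han's exponent is convex, nonnegative and zero at $q$, so the best choice is $1/4$.

We will also use a *tilted erasure channel*, which, given $(u,x)$, erases $x$ with probability $(1-bux/3)/2$. For every $(u,x)$, its divergence from the true erasure channel is $d(b/3)$. When it is fed with $(U_b,X)$, the resulting channel from $U_b$ gives an unerased output with probability $\sigma$, and this output has conditional mean $\tilde bU_b$, where
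$$\sigma=\frac{3+b^2}6,\qquad\tilde b=\frac{4b}{3+b^2}.$$
Put
$$c(b)\triangleq d(b/3)+d(b)-\sigma d(\tilde b).$$

**Step 1 Rate selection.**

**Lemma 4.** For every sufficiently small $q>0$, there are $\lambda>0$ and $b\in(0,1)$ such that:

(i) $b$ is the unique maximizer of $\gamma_q-\lambda\kappa_q$ on $[0,1]$;

(ii) $c(b)<\gamma_q(b)$;

(iii) $\sigma d(\tilde br)\le d(br)$ for all $|r|\le1$.

*Proof.* We first compute $\gamma_0$. Let $Q_0=p_0K$. Then $\gamma_0(b)+d(b)$ is the minimum of $D(Q\|Q_0)$ over all $Q$ whose two marginals have mean $b$. The minimizer is proportional to $Q_0(x,y)e^{t(x+y)/2}$, where $b=3\sinh t/(3\cosh t+1)$, and the derivative of the minimum with respect to $b$ is $t$. With $s=\operatorname{artanh}b=d'(b)$, the equation for $t$ reads $3\sinh(t-s)=\sinh s$. Therefore
$$\gamma_0'(b)=t-s=\operatorname{arsinh}\frac b{3\sqrt{1-b^2}}.$$
It follows that $\gamma_0(b)\sim b^2/6$ as $b\to0$, and that for $0<b\le1$,
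$$\gamma_0(b)\le\frac{1-\sqrt{1-b^2}}3=\frac b3\tanh\frac s2<\frac{b\operatorname{artanh}b}6. \tag{21}$$

As $b\to0$, we have $c(b)\sim(\frac1{18}+\frac12-\frac49)b^2=b^2/9$ and $\sigma\tilde b^2/b^2\to8/9$. Using (19), we can thus fix $b_0\in(0,1)$ such that $c<\gamma_0$ and (iii) hold on $(0,b_0]$. By (21), we can choose $\nu_1<\nu_2<1/6$ with $\gamma_0(b)<\nu_1b\operatorname{artanh}b$ on $[b_0,1]$. For $\nu\in[\nu_1,\nu_2]$, consider
$$F=\gamma_q-\frac{\nu}{2q}\kappa_q.$$

As $q\downarrow0$, the function $\gamma_q$ converges uniformly to $\gamma_0$, and $\kappa_q(b)/(2q)$ increases to $b\operatorname{artanh}b$. So there are constants $\eta>0$ and $b_1\in(0,b_0)$ such that, for all small $q$ and all $\nu\in[\nu_1,\nu_2]$:

- $\max F>\eta$, because $\nu_2<1/6$;
- $F<\eta$ on $[0,b_1]$, because $\gamma_0(0)=0$;
- $F<0$ on $[b_0,1]$, by monotone convergence and compactness;
- $c<\gamma_q$ on $[b_1,b_0]$, by uniform convergence.

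Hence every maximizer of $F$ lies in $[b_1,b_0]$ and satisfies (ii) and (iii). Finally, $\max F$ is convex in $\nu$. Choose $\nu\in(\nu_1,\nu_2)$ where it is differentiable. All maximizers then have the same value of $\kappa_q$, so the maximizer is unique. Take $\lambda=\nu/(2q)$. ∎

Fix these parameters, drop the subscript $q$, and set $R=\gamma(b)+\kappa(b)$. By (20), $E^*(R)\ge\gamma(b)$. Suppose that $E_1(R)\ge\gamma(b)$. Then there is a sequence of single-user systems with
$$H(M)\le nR+o(n),\qquad P_{FR}\to0,\qquad\log(1/P_D)\ge n\gamma(b)-o(n). \tag{22}$$
The first inequality in (18) gives $I(M;Y^n)\ge n\gamma(b)-o(n)$, and hence
$$H(M|Y^n)\le n\kappa(b)+o(n). \tag{23}$$

**Step 2 Permutation.** In this step, we apply Lemma 3 in a random order of the coordinates and extract a codeword from the system. Let $\tau_1,\dots,\tau_n$ be i.i.d. uniform on $[0,1]$ and independent of everything else. Define
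$$B_i(t)\triangleq\mathsf E\big[X_i\,\big|\,M,\ (\tau_l,Y_l)_{l\ne i},\ (X_l)_{l\ne i:\,\tau_l>t}\big].$$
Order the coordinates by increasing $\tau_i$. The conditional mean of $X_i$ given the variable $U_i$ of Lemma 3 is then $B_i(\tau_i)$, because $Y_l$ is irrelevant when $X_l$ is known. Moreover, $\tau_i$ is independent of $B_i(\cdot)$.

Apply (13) and (15) to the attack $K$, use (2) and (22), and average over the order. This gives
$$\int_0^1\frac1n\sum_i\mathsf E\,\gamma(B_i(t))\,dt\ge\gamma(b)-o(1).$$
In the same way, (14) and (23) give
$$\int_0^1\frac1n\sum_i\mathsf E\,\kappa(B_i(t))\,dt=\frac{H(M|Y^n)-H(M|X^n)}n\le\kappa(b)-\frac{H(M|X^n)}n+o(1).$$
Subtract $\lambda$ times the second relation from the first. By Lemma 4(i) and continuity,
$$H(M|X^n)=o(n),\qquad\int_0^1\frac1n\sum_i\mathsf E\big||B_i(t)|-b\big|\,dt\to0. \tag{24}$$

We can therefore choose $s=s_n\to0$ and $t=t_n\to1$ at which the integrand in (24) tends to zero. The conditioning in $B_i(t)$ is coarser than that in $B_i(s)$, so
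$$\frac1n\sum_i\mathsf E\big(B_i(s)-B_i(t)\big)^2=\frac1n\sum_i\big(\mathsf EB_i(s)^2-\mathsf EB_i(t)^2\big)\to0.$$
Let $V_i$ and $V_i'$ be the signs of $B_i(s)$ and $B_i(t)$, with the sign of $0$ taken as $1$. Since $b>0$, the sequences $V^n$ and $V'^n$ differ in $o(n)$ positions on average. Fano's inequality gives $H(V^n|V'^n)=o(n)$. Also,
$$\frac1n\sum_i\mathsf E[V_iX_i]=\frac1n\sum_i\mathsf E|B_i(s)|\to b. \tag{25}$$

Let $\mathcal D=\{l:\tau_l\le s\}$ and $\mathcal D'=\{l:\tau_l>t\}$. Then $V^n$ is a function of $(M,X^n,\mathcal D,Y_{\mathcal D})$, and $V'^n$ is a function of $(M,Y^n,\mathcal D',X_{\mathcal D'})$. Since $s\to0$ and $t\to1$,
$$H(\mathcal D,Y_{\mathcal D},\mathcal D',X_{\mathcal D'})=o(n).$$

Put $M'=(M,V^n)$. Obtain $\bar Y^n$ from $Y^n$ by redrawing the coordinates in $\mathcal D$ from $P_{Y|X}$. Given $(M',X^n)$, the sequence $\bar Y^n$ has distribution $P^n_{Y|X}(\cdot|X^n)$. Furthermore, $(\bar Y^n,\mathcal D,Y_{\mathcal D})$ determines $Y^n$. Combining these facts with (23) and (24), we obtain
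$$H(M'|X^n)=o(n),\qquad H(M'|\bar Y^n)\le n\kappa(b)+o(n). \tag{26}$$

**Step 3 Approximation by a memoryless channel.** Define $a\in[0,1]$ by $I(M';X^n)=nd(a)$. Mrs. Gerber's lemma [17] states that $I(M';\bar Y^n)\le nd(\rho a)$. Thus
$$n\kappa(a)\le I(M';X^n|\bar Y^n)\le n\kappa(b)+o(n),$$
so $a\le b+o(1)$.

Given $M'$, let $X'^n$ have independent coordinates in $\{\pm1\}$ with means $bV_i$. By (25),
$$D(P_{M'X^n}\|P_{M'X'^n})=-H(X^n|M')-\sum_i\mathsf E\log\frac{1+bV_iX_i}2=n\big(d(a)-d(b)\big)+o(n).$$
The divergence is nonnegative. Hence $a\to b$, the divergence is $o(n)$, and (26) gives
$$H(M')=nd(b)+o(n). \tag{27}$$

Marton's inequality [18] states that a distribution at divergence $\Delta$ from a product distribution on $n$ coordinates can be coupled to it with expected Hamming distance at most $\sqrt{n\Delta/2}$. Applying it conditionally on $M'$, we couple $X^n$ and $X'^n$ so that they differ in $o(n)$ positions on average.

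Pass $(V^n,X^n)$ and $(V^n,X'^n)$ through the memoryless tilted erasure channel, using the same fresh randomness. Call the outputs $\tilde Z^n$ and $Z'^n$. They agree wherever $X_i=X_i'$. Fano's inequality therefore yields
$$H(X'^n)=n\log2-o(n),\qquad I(M';\tilde Z^n)=I(M';Z'^n)+o(n). \tag{28}$$

We compare $Z'^n$ with $X'^n$ by the usual argument for less noisy channels [19]. Put $\Omega_i=(Z'^{\,i-1},X'^{\,n}_{i+1})$, $r_i=\mathsf E[V_i|\Omega_i]$ and $H_0=h(\sigma)+\sigma\log2$. Given $V_i$, the pair $(X_i',Z_i')$ is independent of $\Omega_i$. Hence
$$\begin{aligned}H(Z'^n)-H(X'^n)&=\sum_i\big[H(Z_i'|\Omega_i)-H(X_i'|\Omega_i)\big]\\&=n(H_0-\log2)+\sum_i\mathsf E\big[d(br_i)-\sigma d(\tilde br_i)\big]\\&\ge n(H_0-\log2),\end{aligned}$$
where the inequality is Lemma 4(iii). Also, $H(Z'^n|M')=n(H_0-\sigma d(\tilde b))$. With (27) and (28), we conclude that
$$H(M|\tilde Z^n)\le H(M')-I(M';\tilde Z^n)\le n\big(d(b)-\sigma d(\tilde b)\big)+o(n). \tag{29}$$

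**Step 4 Guessing the index.** On observing $z^n$, the adversary draws $\hat m$ from $P_{M|\tilde Z^n}(\cdot|z^n)$ and presents a sample $y^n$ from $P_{Y^n|M}(\cdot|\hat m)$. The joint distribution under this attack is
$$P''(m,z^n,\hat m,y^n)=P_{MZ^n}(m,z^n)\,P_{M|\tilde Z^n}(\hat m|z^n)\,P_{Y^n|M}(y^n|\hat m).$$
We compare it with
$$P'(m,z^n,\hat m,y^n)=P_{M\tilde Z^n}(m,z^n)\,\mathbf 1\{\hat m=m\}\,P_{Y^n|M}(y^n|m),$$
under which $y^n\in A_1(m)$ has probability $1-P_{FR}$. By data processing, $D(P_{M\tilde Z^n}\|P_{MZ^n})\le nd(b/3)$. So (29) gives
$$D(P'\|P'')=D(P_{M\tilde Z^n}\|P_{MZ^n})+H(M|\tilde Z^n)\le nc(b)+o(n).$$
By (13), $\log(1/P_D)\le nc(b)+o(n)$. Since $c(b)<\gamma(b)$, this contradicts (22). Thus $E_1(R)<\gamma(b)\le E^*(R)$, which proves Theorem 2(c).

## VI. Privacy Leakage and Identification

*Proof of Corollary 1.* The converse in Section IV uses the rate only through $I(\bar M;X^n)\le n(R+\delta)$, so it still applies. For the achievability, take a two-user system from Theorem 1. By (16), one of its two positions $j$ has $I(M;X_j^n)\le n(R+\delta)$. Put the real user in that position, and let the encoder draw the other enrollment at random. ∎

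*Proof of Corollary 2.* For the converse, take $U$ as in Section IV. Since the acceptance sets are disjoint, an independent sequence falls in $A_\Theta(M)$ with probability at most $1/N$. So (13) gives
$$(1-\delta)\log N\le I(\bar M;Y^n)+\log2.$$
Together with (14) and (16)–(18), this yields (6) up to terms that vanish as $n\to\infty$ and $\delta\to0$.

For the achievability, let (6) hold with $\max\{R_I,E\}>0$, the other case being trivial. By (4), we may assume $R\le I(U;X)$. Take $9\epsilon<\max\{R_I,E\}$ and $N=2\lceil e^{n(R_I-10\epsilon)}\rceil$. Divide the users into pairs, and use the same two-user code of Section III for every pair. Side information about other pairs is independent of a given pair and does not help to attack it.

For $j\ne k$, the probability that $Y_j^n$ is accepted for user $k$, averaged over codebooks, is at most $C^2L\theta$. To see this, fix an index $m$ of the pair containing $k$, and condition on $Y_j^n$ and on the enrollment of the partner of $k$. Both are independent of $X_k^n$. By (9), the partner's list contains a codeword typical with the partner's enrollment with probability at most $C/J$. By (9) and (T2), the list of user $k$ contains a codeword typical with $X_k^n$ and one typical with $Y_j^n$, possibly the same, with probability at most $(C/J)L\theta$. The two lists are independent, and there are $J^2$ indices.

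By (6), $NC^2L\theta\to0$. Only four distinct confusion probabilities occur, according to the position of $k$ and whether $j$ is its partner. Markov's inequality gives one code for which these, $P_{FR}$ and $P_D$ are all within a constant factor of their averages. Finally, delete from each acceptance set the sequences accepted for another user. The sets become disjoint, $P_D$ does not increase, and $P_{FR}$ still tends to zero. ∎

## VII. Conclusion

We determined the optimal trade-off between storage and deception for finite-alphabet memoryless sources, against an adversary with side information and full knowledge of the code, whenever the database holds at least two users. The same analysis gives the trade-offs with privacy leakage and with identification capacity. For a single user under a storage constraint, the formula is exact when the side information is a symbolwise function of the enrollment, and it is correct within a factor of two in general. It can fail for erased side information, and the exact single-user exponent for general sources remains open.
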